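# On associative primitive positive operations on binary relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operation on binary relations is called primitive positive if it is defined by a formula built from atoms by conjunction and existential quantification. We consider all associative binary operations of this kind whose formulas contain both arguments. We prove that they generate exactly 26 varieties of semigroups, and we give a finite basis of identities for each. The relative product and its dual are the only such operations that violate the identity $x^2=x^3$. In particular, no other can represent a nontrivial group. The corresponding varieties of partially ordered semigroups are also finite in number and finitely based.

**Keywords:** algebra of relations, primitive positive operation, relative product, variety, basis of identities, semigroup, partially ordered semigroup

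## Introduction

The axiomatic study of algebras of binary relations began with A. Tarski [1], and B. M. Schein [2] extended it to general collections of operations. Much of the subsequent work concerns primitive positive, or Diophantine, operations [3]. For a given operation one asks for axioms of the representable algebras, for a basis of their quasi-identities, and for a basis of their identities.

For associative operations these problems have been solved one operation, or one finite family, at a time. Examples are the restrictive product of V. V. Wagner [4] and the rectangular products studied by D. A. Bredikhin [5, 6]; see also [7]. The closest earlier work is that of Bredikhin et al. [8]. They examined the 223 operations given by quantifier-free formulas, found by computer 23 clusters of associative ones, and axiomatized 18 of these clusters.

Once quantifiers are admitted, there are infinitely many associative operations, and no search can list them. Two questions then arise.

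1. Which varieties of semigroups do these operations generate, and are they finitely based?
2. Does any operation other than the relative product and its dual represent all semigroups?

We answer both questions. This solves the problem of finding a basis of identities for every associative primitive positive operation whose formula contains both arguments. We use the known translation of formulas into graphs [3, 9, 10]. The main idea is to embed the core of the graph of a product into the graphs of its different bracketings.

## 1. Preliminary

Let $Rel(U)$ be the set of binary relations on a nonempty set $U$. We write $\omega=U\times U$, and $\circ$ denotes the relative product. A primitive positive formula $\varphi(z_0,z_1,r_1,r_2)$ defines the operation
$$x*y=\{(u,v):\varphi(u,v,x,y)\}.$$
**Throughout, both $r_1$ and $r_2$ are assumed to occur in $\varphi$.** Equality atoms are allowed. We usually write $xy$ for $x*y$. The *dual* operation is $y*x$. Let $Var\{*\}$ and $Var^{\leqslant}\{*\}$ be the varieties of groupoids and of partially ordered groupoids generated by all $(Rel(U),*)$ and all $(Rel(U),*,\subseteq)$, respectively.

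A *graph* is a finite directed graph with edges coloured by letters and with two distinguished vertices $0,1$, called *terminals*. The tail and the head of an edge are its *$0$-end* and *$1$-end*, and we put $t'=1-t$. The *end set* of a vertex consists of those $t$ for which it is the $t$-end of some edge. Paths and components ignore directions. Homomorphisms preserve colours and terminals, and $A\equiv B$ means that there are homomorphisms in both directions.

The graph $G=G(x,y)$ of $*$ has the variables of $\varphi$ as vertices, with equated variables identified. It has one edge for each relational atom, and its terminals are $z_0,z_1$. The graph $G(A,B)$ is obtained by replacing every $x$-edge by a copy of $A$ and every $y$-edge by a copy of $B$. Its vertices coming from $G$ are called *outer*; any other vertex lies in only one copy. Thus every term has a graph, which we denote by the term itself. Substituting $\omega$ for a letter deletes the edges of that colour. We use two standard facts.

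**(G1)** [9, 10] An inclusion $u\subseteq v$ holds identically if and only if the graph of $v$ maps homomorphically into the graph of $u$. So associativity means that $L=G(xy,z)$ and $R=G(x,yz)$ are equivalent.

**(G2)** [11] Every graph is equivalent to a *core* $K$, that is, a graph all of whose endomorphisms are automorphisms. The core embeds as a retract into every graph equivalent to it. A vertex of $K$ therefore meets the same colours in $K$ as in the larger graph.

One-coloured graphs will be compared with their colour ignored. We write $A[B]$ for the result of replacing every edge of $A$ by a copy of $B$. For a set $S$ of vertices, $\to_S$ and $\equiv_S$ refer to homomorphisms fixing $S$ pointwise. A graph *maps freely* into another if there is a homomorphism with no condition on terminals. If $A\equiv_S A'$ and $B\equiv B'$, then $A[B]\equiv_S A'[B']$. Also $A[B][C]\equiv_S A[B[C]]$ for every set $S$ of vertices of $A$.

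A graph $B$ is *split* if its terminals lie in different components. In this case $B_t$ is the component of $t$, rooted at $t$. For $I\subseteq\{0,1\}$, the graph $B_I$ is obtained by gluing the $B_t$, $t\in I$, at their roots. The following is immediate.

**(G3)** If $B$ is split, distinct vertices of $A$ lie in different components of $A[B]$. The component of a vertex with end set $I$ in $A$ is equivalent, as a rooted graph, to $B_I$. The other components are copies of components of $B$.

## 2. Main results

Consider two systems of semigroup identities:
$$\Sigma_1:\quad xyzt=xzyt,\quad xy^2z=xyz,\quad xyx=yxy,\quad x^2=x^3;$$
$$\Sigma_2:\quad xyzt=xytz,\quad xy^2z=xyz,\quad xyz^2=xyz,\quad xyx=x^2y,\quad x^2=x^3.$$

The *content* of a word $w$ is its set of letters. We need several further invariants of words.

- $h(w)$ is the first letter.
- $\lambda(w)$ is the first letter and $\sigma(w)$ is the prefix of length $\min(2,|w|)$. Both are undefined if the first letter occurs more than once.
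- $\nu_1(w)$ records whether $w$ is a letter.
- $\nu_2(w)=w$ if $w$ is a letter or a product of two distinct letters, and it is undefined otherwise. The invariant $\nu_2'$ records only whether $\nu_2$ is defined.

The duals of $h$ and $\lambda$ are denoted by $h^*$ and $\lambda^*$. Each row of the Table describes the variety in which $u=v$ holds exactly when $u$ and $v$ have the same content and the same listed invariants.

**Table.** Varieties generated by associative operations

| N | Invariants | Basis of identities |
|---|---|---|
| 1 | none | $\Sigma_1,\ x=x^2$ |
| 2 | $\nu_1$ | $\Sigma_1,\ xy=xyx$ |
| 3 | $\nu_2'$ | $\Sigma_1,\ xy=yx$ |
| 4 | $\nu_2$ | $\Sigma_1,\ xy^2=xyx=y^2x$ |
| 5 | $\lambda$ | $\Sigma_1,\ xy=xy^2$ |
| 6 | $\lambda,\nu_2$ | $\Sigma_1,\ y^2x=xyx$ |
| 7 | $\lambda,\lambda^*$ | $\Sigma_1$ |
| 8 | $h$ | $\Sigma_2,\ x=x^2$ |
| 9 | $h,\nu_1$ | $\Sigma_2,\ xy=x^2y$ |
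| 10 | $h,\nu_2$ | $\Sigma_2,\ xy^2=x^2y$ |
| 11 | $h,\lambda$ | $\Sigma_2,\ xyz=xzy,\ xy=xy^2$ |
| 12 | $h,\lambda,\nu_2$ | $\Sigma_2,\ xyz=xzy$ |
| 13 | $h,\sigma$ | $\Sigma_2,\ xy=xy^2$ |
| 14 | $h,\sigma,\nu_2$ | $\Sigma_2$ |
| 15 | $h,h^*,\nu_1$ | $xyzt=xzyt,\ x^2y=xy=xy^2$ |
| 16 | $h,h^*$, the set of factors of length 2 | $x^2=x^3,\ xyx=xyxyx,\ xyxzx=xzxyx$ |
| 17 | the word itself | associativity alone |

Rows 5, 6 and 8–14 differ from their duals, and the other eight rows are self-dual. This gives 26 varieties.

**Theorem.** *The following statements hold.*

1. *The varieties $Var\{*\}$ of associative primitive positive operations are exactly the 26 varieties given by the rows of the Table and their duals.*
2. *Up to duality, each of rows 15, 16 and 17 arises from just one operation. These operations are, respectively,*
$$x\circ\omega\circ y,\qquad x\circ\omega\circ x\circ y\circ\omega\circ y,\qquad x\circ y .$$

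In the corollaries, $*$ is an associative primitive positive operation.

**Corollary 1.** *The following conditions are equivalent:*

- *$*$ is the relative product or its dual;*
- *every semigroup embeds into some $(Rel(U),*)$;*
- *some nontrivial group embeds into some $(Rel(U),*)$;*
- *$*$ violates $x^2=x^3$;*
- *$Var\{*\}$ is not locally finite.*

**Corollary 2.** *There are only finitely many varieties $Var^{\leqslant}\{*\}$, and each has a finite basis of inequalities.*

**Corollary 3.** *If $(Rel(U),*)$ is a monoid for some infinite $U$, then $*$ is the relative product, its dual, or intersection.*

Up to duality, rows 1, 2, 5, 9 and 11 are the semigroup varieties obtained in [8].

## 3. The proof

Steps 1–7 show that, up to duality, an associative operation either is one of the three in part 2 or satisfies $\Sigma_1$ or $\Sigma_2$. Step 8 finds the possible varieties, and Step 9 realizes them. In Steps 1–6 the terminals of $G$ are distinct, so $\omega\omega=\omega$. We write $G^\circ$ for the one-coloured graph $G(x,x)$.

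### Step 1. Terminals

Let $P$ and $Q$ be the graphs of $x\omega$ and $\omega y$. Associativity gives
$$P[P]\equiv P,\qquad Q[Q]\equiv Q,\qquad P[Q]\equiv Q[P].\tag{1}$$
The subgraph of colour $x_j$ in $x_1\cdots x_n$ is equivalent to $P$ if $j=1$, to $P[Q]$ if $1<j<n$, and to $Q$ if $j=n$.

Call a terminal *full*, *left*, *right* or *isolated* if in $G$ it meets both colours, only $x$, only $y$, or neither. Then in $x_1\cdots x_n$ it meets, respectively, all colours, only the first, only the last, or none.

Indeed, a terminal that is not isolated in $P[Q]\equiv Q[P]$ is full. Conversely, suppose a full terminal $t$ were isolated in these graphs. Then its end set in both $P$ and $Q$ would be $\{t'\}$, and $t'$ would be isolated in $P$. So $t$ would be isolated in $P[P]$, contrary to (1).

The distance $d$ between the terminals of $P$ satisfies $d^2=d$ by (1). Hence $P$ is either split or has adjacent terminals. In the latter case $P[P]$, and hence $P$, contains the edge $(0,1)$. We then call $P$ *direct*, and we have $xy\subseteq x\omega\subseteq x$. The dual statements hold for $Q$.

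### Step 2. One left and one right terminal

By duality, let $0$ be left and $1$ be right. Neither meets the middle colour of $xyz$, so in $G$ the terminal $0$ is only a tail and $1$ is only a head.

Consequently no vertex of $R$ that meets an $x$-edge is the head of a $y$-edge. The same must hold in $L$. Apply this to a copy of $G(x,y)$ in $L$, and then to the outer vertices of $L$. We find that in $G$ no $y$-head meets an $x$-edge, and no $x$-tail is an $x$-head. Dually, no $x$-tail meets a $y$-edge, and no $y$-head is a $y$-tail. Hence $G$ maps homomorphically onto the path
$$0\xrightarrow{x}\bullet\xrightarrow{y}1.$$

**Suppose $G$ is not split.** Give $x$-edges weight $a\geqslant0$ and $y$-edges weight $b\geqslant0$. Let $\delta(a,b)$ be the least weight of a path between the terminals. Since $L\equiv R$,
$$\delta(\delta(a,b),c)=\delta(a,\delta(b,c)).$$
Every path between the terminals uses both colours. Taking $(a,b,c)=(1,0,0)$ therefore gives $\delta(1,0)=1$.

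Let $k\geqslant1$ be the least number of $y$-edges on such a path with exactly one $x$-edge. For fixed $b$ and large $a$ we have $\delta(a,b)=a+kb$. Taking $b=c=1$ gives $a+2k=a+k\delta(1,1)$, so $\delta(1,1)=2$. Thus $G$ contains the displayed path, and $xy=x\circ y$.

**Suppose $G$ is split.** The component of $0$ in $L$ consists of copies of the component of $0$ in $G(x,y)$, so it has no $z$-edge.

If the component of $0$ in $G$ had a $y$-edge, an $x$-path would lead from $0$ to a $y$-tail. In $R$, the component of $0$ in $G(y,z)$ is attached at that vertex, and it contains a $z$-edge. This contradicts $L\equiv R$.

So the component of $0$ in $G$ is equivalent to one $x$-edge. Dually, the component of $1$ is equivalent to one $y$-edge. If no vertex meets both colours, then $xy=x\circ\omega\circ y$. Otherwise $xy=x\circ\omega\circ x\circ y\circ\omega\circ y$.

For the last two operations and $n\geqslant2$, every bracketing of $x_1\cdots x_n$ equals $\operatorname{dom}x_1\times\operatorname{ran}x_n$, provided that all $x_i$, respectively all $x_i\circ x_{i+1}$, are nonempty. Otherwise it is empty. Thus all three operations are associative, and (G1) gives the invariants of rows 15–17.

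The identities of row 15 allow us to duplicate letters and to permute inner letters, so they form a basis. The basis in row 16 is due to A. N. Trahtman [12]. These three identities form a basis of the five-element semigroup $A_2$, whose identities are exactly those preserving the invariants of row 16 (see also [13]).

### Step 3. The core of a product

In Steps 3–6 we may assume, by duality, that there is no right terminal.

Let $K=K_n$ be the core of $x_1\cdots x_n$, where $n\geqslant3$, and let $Y_j$ be its subgraph of colour $j$. Call a vertex *full* if it meets all colours. Let $S$ consist of the terminals and the full vertices.

**Lemma 1.** *A vertex outside $S$ meets at most one colour, or exactly the colours $1$ and $2$. The latter is possible only if there is a left terminal. Moreover,*
$$Y_1\equiv_S Y_1[P],\qquad Y_n\equiv_S Y_n[Q],\qquad Y_j\equiv_S Y_1[Q]\equiv_S Y_n[P]\quad(1<j<n).\tag{2}$$

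*Proof.* Let $v$ meet colours $i<j$. If $i>1$, embed $K$ into $G(x_1\cdots x_i,\ x_{i+1}\cdots x_n)$. Then $v$ is outer, and it is a terminal of a copy of $x_1\cdots x_i$ that meets the last colour. This terminal is full, so $v$ meets colour $1$.

Now embed $K$ into $G(x_1,\ x_2\cdots x_n)$. Then $v$ is a terminal of a copy of $x_2\cdots x_n$ that meets colour $j$. Either this terminal is full, and then so is $v$, or it is left and $j=2$. This proves the first two assertions.

Next embed $K$ into $G(x_1\cdots x_{n-1},\ x_n)$. All vertices of $S$ are outer. Let $A$ be the outer copy of $P$, with $S$ marked. The retraction gives
$$Y_1\equiv_S A[P],\qquad Y_{n-1}\equiv_S A[Q],\qquad Y_j\equiv_S A[P][Q]\quad(1<j<n-1).$$
By (1), $Y_1\equiv_S Y_1[P]$. The embedding into $G(x_1,\ x_2\cdots x_n)$ shows similarly that $Y_{n-1}\equiv_S B[P]$ for some $B$. Hence
$$Y_{n-1}\equiv_S Y_{n-1}[P]\equiv_S A[P][Q].$$
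So $Y_j\equiv_S Y_1[Q]$ whenever $1<j<n$. The remaining equivalences follow by interchanging the two bracketings. ∎

For $j\geqslant3$, the graph $Y_j$ meets the other colours only in $S$. It may therefore be replaced by any $S$-equivalent graph. If there is no left terminal, this holds for every $j$.

In $K_3$, the equivalence $Y_3\equiv_S Y_3[Q]$ gives $xyz=xy\omega z$. In $K_4$, the equivalence $Y_3\equiv_S Y_2$ gives $xy^2z=xy\omega z$. Thus
$$xy^2z=xy\omega z=xyz.\tag{3}$$
If there is no left terminal, the equivalence in $K_4$ also gives $xyzt=xzyt$.

Call $Q$ *uniform* if it is split and either $Q_0\equiv Q_1$ as rooted graphs or one of $Q_0,Q_1$ has no edges. In this case put $E=Q_{\{0,1\}}$. Every $Q_I$ that has an edge is then equivalent to $E$.

**Lemma 2.** *If $Q$ is uniform, then $xyzt=xytz$, $xyz^2=xyz$, and*
$$\omega yz=\omega zy,\qquad \omega y^2=\omega y\omega=\omega y.\tag{4}$$

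*Proof.* Work in $K_3$. By (2) and (G3), the following holds in both $Y_2$ and $Y_3$. Distinct vertices of $S$ lie in different components. The component of a full vertex is equivalent to $E$, and the other vertices of $S$ are isolated.

Both graphs map freely into $Q$, and $Q$ maps freely into both. Hence $Y_2\equiv_S Y_3$, which gives (4). The other two identities follow from (3) and (4). ∎

Thus, when there is no left terminal, $\Sigma_1$ reduces to $xyx=yxy$ and $x^2=x^3$. When $Q$ is uniform, $\Sigma_2$ reduces to $xyx=x^2y$ and $x^2=x^3$.

### Step 4. If $P$ and $Q$ are direct, then $\Sigma_1$ holds

Both terminals are full. By duality, assume that if $P$ has the edge $(1,0)$, then so does $Q$. If $Q$ has this edge, every relation $\omega y$ is symmetric, since $\omega y=\omega(\omega y)\subseteq(\omega y)^{-1}$.

Embed $K=K_4$ into $G(G(x_1x_2,x_3),x_4)$, and let $A$ be the outer copy of $P$. Every edge of $A[P]$ carries a copy of $G(x_1,x_2)$. The retraction therefore sends it to a pair having both colours $1$ and $2$, hence into $S\times S$.

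Since $Y_1\equiv_S A[P]$, the graph $Y_1$ maps over $S$ into its restriction to $S$. Together with the identity on the other colours, this is an endomorphism of the core $K$. So all edges of $Y_1$ lie in $S\times S$, and dually the same holds for $Y_4$. Put $H=Y_1\cup Y_4$. By (2) and directness, $H\subseteq Y_2$.

Now embed $K$ into $G(x_1,\ x_2x_3x_4)$, and take $(u,v)\in Y_1$. The edge $(u,v)$ of colour $2$ lies in a copy of $x_2x_3x_4$.

- Let $u\ne v$. The copy is placed on $(u,v)$, or else it is placed on $(v,u)$ and $P$ has the edge $(1,0)$. In either case $(u,v)$ belongs to the relation $\omega Y_4\subseteq Y_4$.
- Let $u=v$. Then trivially $(u,u)\in\omega Y_1$. If $P$ has no loop at a terminal, the copy is placed on a loop, and so $(u,u)\in Y_4$.

Therefore $Y_1[Q]\to_S H$, and $Y_2\equiv_S Y_3\equiv_S H$. It follows that $xy^2x=yx^2y$, and so $xyx=yxy$ by (3).

The graph of $x^3=x^4$ is equivalent to $H$, and $x^3\subseteq x^2$. It remains to map $H$ into $G^\circ$. Since $Y_1\equiv P$ and $Y_4\equiv Q$, it suffices that $H$ equal $Y_1$, equal $Y_4$, or retract onto its terminals.

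If $P$ has no loop at a terminal, then $H=Y_4$. So let $P$ have a loop at a terminal $s$. If $Q$ has the edge $(1,0)$, then $H\equiv_S Y_4[P]$ contains all four edges on the terminals, and it retracts onto them.

Otherwise neither $P$ nor $Q$ has the edge $(1,0)$. By symmetry, $Y_1$ and $Y_4$ have the same edges apart from loops. If $P$ has loops at both terminals, then $Y_1\equiv_S Y_1[P]$ has a loop at every vertex of $S$, so $H=Y_1$. If $P$ has no loop at $s'$, then $s'$ is not an $s$-end in $Y_1$, because $Y_1[P]\equiv P$. In that case, sending every vertex other than $s'$ to $s$ retracts $H$ onto its terminals.

### Step 5. If $P$ is direct and $Q$ is split, then $\Sigma_2$ holds

Here the absence of a right terminal is automatic. So the case where $P$ is split and $Q$ is direct follows by duality.

Embed $K=K_3$ into $R$, with retraction $r$. As $P$ is direct, every $y$-edge of the outer graph $G$ remains a $y$-edge of $R$. If $t$ is a full terminal, the $t$-end of such an edge meets $y$ and $z$, so $r$ sends it to a full vertex. By (2) and (G3), no $y$-path in $K$ joins distinct vertices of $S$.

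We claim that $Q$ is uniform and that $E$ is equivalent to a vertex, an edge, or a loop.

- *No terminal is full.* Then $E$ is a single vertex.
- *Exactly one terminal $t$ is full.* Then $E=Q_t$, and $r$ sends all $t$-ends of $Q_t$ to $t$. If some vertex of $Q_t$ is both a head and a tail, an edge collapses to a $y$-loop at $t$, so $E$ is equivalent to a loop. Otherwise $E$ is equivalent to an edge. Its root is the $t$-end, since $Q\equiv Q[Q]$.
- *Both terminals are full.* Then $r$ collapses every outer $y$-edge. The resulting loops in $Y_2\equiv_S Y_1[Q]$ show that $Q_0$ or $Q_1$ has a loop at its root. For each terminal $t$, some copy of $G(y,z)$ has both its terminals sent to $t$. So $Y_3\equiv Q$ has loops at both terminals.

This proves the claim, and Lemma 2 applies. By (3) and monotonicity,
$$xyz=xy^2z\subseteq x\omega yz\subseteq xyz.$$
Now (4) gives $xyz=xzy$, whence $xyx=x^2y$. It also gives $x^3=x\omega x\subseteq x^2$.

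It remains to map $Y_1\cup Y_3$ into $G^\circ$. Under our embedding, $Y_1$ lies in the outer copy of $P$, and $Y_3$ maps freely into $Q$. So it suffices to map $E$ into $G^\circ$ with its root at any given full vertex $w$.

This is trivial if $E$ is a vertex. It is also clear if $E$ is an edge, since $w$ meets $z$ in $R$ and is therefore the $t$-end of a $y$-edge of $G$.

Let $E$ be a loop. Then $R$ has a $y$-loop at $w$, and there are three cases.

- If $P$ has no loop at a terminal, this loop comes from a $y$-loop of $G$ at $w$.
- If $P$ has loops at both terminals, then $Y_1\equiv_S Y_1[P]$ has a loop at $w$.
- If $P$ has a loop at $s$ but not at $s'$, then $s'$ is not an $s$-end in $Y_1$. Here we map $Y_1\cup Y_3$ directly. First replace $Y_3$ by loops at the full vertices, and then send every vertex other than $s'$ to $s$. This is a homomorphism into $G^\circ$, because $Q$ has a loop at $s'$ whenever $s'$ is full.

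### Step 6. If $P$ and $Q$ are split, then up to duality $\Sigma_1$ or $\Sigma_2$ holds

Let $K=K_3$. We first show that $G$ is split. Otherwise $K$ has a simple path between its terminals. A maximal segment of $z$-edges on it would join distinct vertices of $S$, contrary to (2) and (G3). So $L$ has a path between its terminals without $z$-edges, which is impossible because $P$ is split.

**Case A. Each terminal $t$ is a $t$-end in both $P$ and $Q$.**

Both terminals are full. By Lemma 1 and (G3), each component of $K$ contains at most one vertex of $S$. Let $w\in S$ have end set $I$ in $Y_1$ and end set $J$ in $Y_3$. Its components in $Y_1,Y_2,Y_3$ are equivalent, respectively, to
$$P_I,\qquad Q_I\equiv P_J,\qquad Q_J.$$

By the assumption of this case, the end set of $w$ in $Y_2$ contains $I\cup J$. Since $Y_2\equiv_S Y_2[P]\equiv_S Y_2[Q]$, the first and third components map into the second. Conversely, the second maps into the third if $I\subseteq J$, and into the first if $J\subseteq I$.

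The remaining possibility $I=\{t\}$, $J=\{t'\}$ does not occur. In that case $w$ would not be a terminal, and its three components would map into $P_t$, $Q_t$ and $Q_t$. The whole component of $w$ in $K$ would then map into that of $t$, although $K$ is a core.

Now consider the components that miss $S$. Both $P$ and $Q$ map freely into $Y_2\equiv P[Q]\equiv Q[P]$. Conversely, $Y_2$ maps freely into $P$ or into $Q$. Indeed, if some vertex of $Q$ is both a head and a tail, then $Q_{\{0,1\}}$ maps freely into $Q[Q]\equiv Q$, and hence so does $P[Q]$. Otherwise $Q[P]$ maps freely into $P$.

Altogether, $Y_2\equiv_S Y_1\cup Y_3$, which gives $xyx=yxy$.

The graph of $x^3$ is equivalent to $Y_2$. Its component at each terminal $t$ is equivalent to $P_t$ or $Q_t$, so $Y_2\to G^\circ$ and $x^2\subseteq x^3$. In $L$, the component of $t$ in $G(x,y)$ is attached at $t$. As $G$ is split, $G(x,y)\to L$, and so $x^3\subseteq x^2$. Hence $\Sigma_1$ holds.

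**Case B. All remaining operations.**

If there is a left terminal, it is isolated in $Q$, so $Q$ is uniform. If there is none, we may pass to the dual and assume that some terminal $t$ is not a $t$-end in $Q$. Then $Q\equiv Q[Q]$ shows that $Q_t$ is a single vertex or is equivalent to $Q_{t'}$. Again $Q$ is uniform.

Call a vertex of $G$ *mixed* if it meets both colours. Let $D$ be a component of $G$ with a mixed vertex, and take its copy inside a copy of $G(y,z)$ in $R$. The retraction onto $K$ sends its mixed vertices to full vertices. No $y$-path or $z$-path joins distinct vertices of $S$, so they all go to the same vertex.

Thus $D$ maps into the graph formed by an $x$-coloured and a $y$-coloured copy of $E$ with a common root, and all its mixed vertices go to the root. In particular, if such a $D$ exists, then $E$ has an edge and some terminal is full.

Such a $D$ cannot contain a left terminal $t$. Otherwise $t'$ is full, and $t$ is only a $t$-end in $G$, since it does not meet the middle colour. The component of $t$ in $L$ then has no $z$-edge. In $R$, however, an $x$-path leads from $t$ to an outer mixed vertex. A terminal component of $G(y,z)$ is attached there, and both terminal components contain $z$-edges. This contradicts $L\equiv R$.

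So every component with a mixed vertex maps into the two copies of $E$ at a full terminal, fixing its own terminal if it has one. Every other component lies in $P$ or in $Q$. Therefore
$$x\omega\cap\omega x\cap\omega y\ \subseteq\ xy\ \subseteq\ x\omega\cap\omega y.$$
For $u\in\{x,x^2,xy,yx\}$ we have $\omega u\subseteq\omega x$ by (4), and hence $xu=x\omega\cap\omega u$. Applying (4) once more gives $x^3=x^2$ and $x^2y=xyx$. So $\Sigma_2$ holds.

### Step 7. Coinciding terminals

Suppose $\varphi$ equates $z_0$ and $z_1$, so that $G$ has a single terminal. Substituting a product for an edge now identifies the ends of that edge.

First let the terminal miss a colour, say $y$. Then no vertex of $L$ meets both $y$ and $z$. The same holds in $R$, so $G$ has no mixed vertex. Hence $xy=x\omega$ if $\omega y\ne\varnothing$, and $xy=\varnothing$ otherwise. In particular $x\omega\omega=x\omega$. It follows that $xy_1\cdots y_k$ equals $x\omega$ if all $\omega y_i$ are nonempty, and is empty otherwise. This gives $\Sigma_2$.

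Now let the terminal meet both colours. Then it meets all colours in every product. As in Lemma 1, every vertex of $K_n$ that meets two colours is full.

Embed $K_n$ into $G(x_1\cdots x_{n-1},\ x_n)$. For $j<n$, the graph $Y_j$ is $S$-equivalent to the graph obtained by attaching the $j$-coloured part of $x_1\cdots x_{n-1}$ at each vertex of $S$. The dual statement holds for $j>1$. Taking $n=3$ and $j=2$ gives $P\equiv Q$. By induction on $n$, every $Y_j$ is $S$-equivalent to the graph $Z$ having a copy of $P$ at each vertex of $S$.

Since also $Z[Q]\equiv_S Z$, we obtain (3), $xyzt=xzyt$, $xyx=yxy$ and $x^3=x\omega\supseteq x^2$. Finally, $x^3\subseteq x^2$, because a copy of $G(x,y)$ is attached at the terminal of $L$. So $\Sigma_1$ holds.

### Step 8. The possible varieties

By (G1), every identity of $V=Var\{*\}$ preserves content. We say that $V$ *preserves* an invariant if all its identities do.

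**Suppose $\Sigma_1$ holds.** A word of length at least 3 is determined by its end letters and the set of its inner letters. For a letter $a$ and a word $m$ we have
$$ama=mam=ma^2m=a^2ma^2.$$
So we may assume that every repeated end letter is also an inner letter. The identity $aba=bab$ then replaces such an end letter by any other inner letter. Hence words with the same content, $\lambda$ and $\lambda^*$ are equal. If $V$ preserves $\lambda$ and $\lambda^*$, we obtain row 7.

If $V$ does not preserve $\nu_1$, it satisfies $x=x^2$, which gives row 1. Assume that it does preserve $\nu_1$.

Suppose $u=v$ holds with $\lambda(u)=x\ne\lambda(v)$. Replace all other letters by $y^2$. We obtain $xy^2=xyx$ or $xy^2=y^2x$, and the second gives the first on multiplying by $y$ on the right. Then $xym=xy^2m=xyxm$ for every nonempty word $m$. So words of length at least 3 are determined by content and $\lambda^*$. Dually, if $V$ does not preserve $\lambda^*$, then $y^2x=xyx$, and such words are determined by content and $\lambda$.

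If $V$ preserves $\lambda$ but not $\lambda^*$, the only possible further identity is $xy=xy^2$. This gives rows 6 and 5, and the opposite case gives their duals. If $V$ preserves neither, the only possible further identities are $xy=yx$ and the stronger $xy=xyx$. This gives rows 4, 3 and 2.

In rows 2, 3 and 5 the listed identity implies those found on the way. Indeed, modulo $\Sigma_1$, commutativity gives $xy^2=xyx=y^2x$, and $xy=xy^2$ gives $y^2x=y^2x^2=xyx$.

**Suppose $\Sigma_2$ holds.** In a word of length at least 3, the letters after the second may be permuted, and every letter after the first may be doubled. If the first letter is repeated, $xyx=x^2y$ brings a copy of it to the second place. So such a word is determined by its content, $h$ and $\sigma$.

Suppose $V$ does not preserve $h$. Take an identity with different first letters. Replace one of these by $x^2$ and all other letters by $y^2$. This gives $x^2y=y^2x$. Hence $xyx=yxy$ and
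$$zxy=zx^2y=zy^2x=zyx,$$
so $\Sigma_1$ holds. We may therefore assume that $V$ preserves $h$. If it does not preserve $\nu_1$, we obtain row 8. Otherwise there are three cases.

- *$V$ preserves $\sigma$.* The only possible further identity is $xy=xy^2$. This gives rows 14 and 13.
- *$V$ preserves $\lambda$ but not $\sigma$.* It has an identity $xy\cdots=xz\cdots$ with $y\ne z$, in which $x$ occurs once on each side. Replacing $y$ by $y^2$ and all letters other than $x,y$ by $z^2$ gives $xyz=xzy$. Words of length at least 3 are then determined by content, $h$ and $\lambda$. This gives rows 12 and 11.
- *$V$ does not preserve $\lambda$.* In an identity violating $\lambda$, keep the first letter $x$ and replace all other letters by $y^2$. We obtain $xy^2=x^2y$. Words of length at least 3 are then determined by content and $h$. This gives rows 10 and 9. Note that $xy=x^2y$ implies $xy^2=x^2y^2=x^2y$.

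### Step 9. Every row occurs

We give an operation for each of rows 1–14.

**Rows 1, 2, 5, 7, 8, 9, 11.** These are realized by the conjunctive operations of [8] and by the restrictive product [4].

| Row | Condition for $(u,v)\in xy$ |
|---|---|
| 1 | $x(u,v)\wedge y(u,v)$ |
| 2 | $x(u,v)\wedge x(v,u)\wedge y(u,v)\wedge y(v,u)$ |
| 5 | $x(u,v)\wedge y(u,v)\wedge y(v,u)$ |
| 7 | $x(u,u)\wedge x(u,v)\wedge y(u,v)\wedge y(v,v)$ |
| 8 | $x(u,v)\wedge\exists w\,y(u,w)$ |
| 9 | $x(u,u)\wedge x(u,v)\wedge y(u,u)$ |
| 11 | $x(u,v)\wedge y(u,u)$ |

In a longer product, the first factor satisfies the conditions imposed on $x$, and all later factors satisfy those imposed on $y$. In row 7 the inner factors satisfy both. The invariants can be read off directly.

**Rows 3 and 4.** Put $\bar x=x\cap x^{-1}$, and let $T,T'$ be tournaments on three vertices. Let $xy=\bar x\cap\bar y$ if $T$ maps into $\bar x\cap y$ and $T'$ maps into $x\cap\bar y$. Let $xy=\varnothing$ otherwise.

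Both bracketings of $xyz$ equal $\bar x\cap\bar y\cap\bar z$ if the symmetric triangle maps into this relation, and both are empty otherwise. So words of length at least 3 depend only on their content. The graph of $xy$ has no triangle that is symmetric in both colours, so $xy\ne xy^2$.

If $T=T'$, the operation is commutative, which gives row 3. If $T$ is cyclic and $T'$ is transitive, the graph of $yx$ does not map into that of $xy$, which gives row 4.

**Row 10.** Put $\Lambda x=\{u:(u,u)\in x\}$. Let $xy$ consist of the pairs $(u,v)\in x$ with $u,v\in\Lambda x\cap\Lambda y$ such that
$$(v,w),(w,u),(v,w'),(w',u)\in x\quad\text{for some } w\in\Lambda x\cap\operatorname{dom}y,\ \ w'\in\Lambda y.$$
Then
$$\operatorname{dom}(xy)=\operatorname{ran}(xy)=\Lambda(xy)=\Lambda x\cap\Lambda y.$$
Hence both bracketings of $xyz$ consist of the edges of closed directed $x$-walks of length 3 inside $\Lambda x\cap\Lambda y\cap\Lambda z$. So $h$ is preserved and $xy^2=x^2y$.

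In the graph of $xy$, only the terminals have loops of both colours, and there is no edge $(1,0)$. Therefore $xy\ne xy^2$.

**Rows 6, 12, 13, 14.** Put
$$\alpha(x)=\{u:\exists w\ (u,w),(w,w)\in x\},$$
$$\varepsilon(x)=\alpha(x)\cap\operatorname{ran}x,\qquad \varepsilon_0(x)=\operatorname{dom}x\cap\operatorname{ran}x,$$
$$\theta(x,y)=\{u:\exists a,b,c,s\ \ (u,a),(b,a),(c,b),(c,s)\in x,\ s\in\operatorname{ran}y\}.$$
Taking $b=s=u$ shows that $\varepsilon(x)\cap\varepsilon(y)\subseteq\theta(x,y)$.

The *strong* condition says that $\varepsilon(x)\cap\varepsilon(y)\ne\varnothing$. The *weak* condition says that both $\varepsilon(x)\cap\varepsilon_0(y)$ and $\varepsilon_0(x)\cap\varepsilon(y)$ are nonempty. Let $xy=A\times B$ if the condition indicated below holds, and let $xy=\varnothing$ otherwise.

| Row | $A$ | $B$ | Condition |
|---|---|---|---|
| 6 | $\alpha(x)\cap\varepsilon(y)$ | $\operatorname{ran}x\cap\varepsilon(y)$ | weak |
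| 12 | $\alpha(x)\cap\varepsilon(y)$ | $\operatorname{ran}x$ | weak |
| 13 | $\alpha(x)\cap\theta(x,y)\cap\varepsilon(y)$ | $\operatorname{ran}x$ | strong |
| 14 | $\alpha(x)\cap\theta(x,y)\cap\varepsilon(y)$ | $\operatorname{ran}x$ | weak |

In all four cases,
$$\varepsilon(xy)=\varepsilon_0(xy)=A\cap B=\varepsilon(x)\cap\varepsilon(y).$$
So both bracketings of $xyz$ are empty unless $\varepsilon(x)\cap\varepsilon(y)\cap\varepsilon(z)\ne\varnothing$.

If this intersection is nonempty, then $\alpha(xy)=\theta(xy,z)=A$ and $\operatorname{ran}(xy)=B$. In rows 13 and 14 we also have $\theta(x,yz)=\theta(x,y)$. Both bracketings therefore equal $(A\cap\varepsilon(z))\times B$, with $B$ replaced by $B\cap\varepsilon(z)$ in row 6. So the four operations are associative. By Step 8, the following checks identify their rows.

- The identity $xy^2=x^2y$ fails in all four cases. The terminal $0$ is an $x$-head only in the graph of the right side.
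- In row 6 we have $x^2y=y^2x$. In rows 12–14 the terminal $1$ meets only the first letter, so $h$ is preserved.
- The identity $xyz=xzy$ holds in rows 6 and 12 and fails in rows 13 and 14. In the latter rows, the component of $0$ has a common head of an $x$-edge and a $z$-edge in the graph of $xzy$, but not in that of $xyz$.
- The identity $xy=xy^2$ holds under the strong condition. It fails under the weak one, since then no vertex of the graph of $xy$ lies in $\varepsilon(x)\cap\varepsilon(y)$.

Dual operations give the dual rows. The Theorem is proved. ∎

### The corollaries

*Proof of Corollary 1.* The relative product represents every semigroup by Cayley's theorem, and so does its dual. Rows 1–16 and their duals satisfy $x^2=x^3$, so they contain no nontrivial group. They are locally finite, since their invariants take finitely many values over a finite alphabet. ∎

*Proof of Corollary 2.* In row 17 only trivial inequalities hold.

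Consider rows 1–15 and their duals, and let $u\leqslant v$ hold. By (G1), every letter of $v$ occurs in $u$. Call a letter *special* if it is among the first two or the last two letters of $u$ or of $v$. The other letters form two groups: those occurring in both words, and those occurring only in $u$.

Identify the letters within each group. This gives a valid inequality in at most ten variables. Now substitute for each new variable the product of its group. The resulting words have the same content and invariants as $u$ and $v$, so we recover $u\leqslant v$. Thus the identities of the Table and the valid inequalities in ten variables form a basis. By local finiteness, there are only finitely many such inequalities modulo these identities.

In row 16, by (G1), a nontrivial inequality $u\leqslant v$ holds exactly when both words have length at least 2, they have the same first and the same last letter, and every factor of $v$ of length 2 is a factor of $u$. We show that it follows from the identities together with
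$$x^2y\leqslant xy,\qquad yx^2\leqslant yx,\qquad xzxy\leqslant xy,\qquad yxzx\leqslant yx.$$

View $u$ and $v$ as walks in the digraph whose edges are the factors of $u$ of length 2. Its strong components form a chain joined by single edges. The walk $v$ uses all these edges and visits every strong component. Inserting closed walks into $v$ therefore gives a word $w$ with the same invariants as $u$. The displayed inequalities delete the inserted walks, so $u=w\leqslant v$. ∎

*Proof of Corollary 3.* Every finite graph can be placed in $U$, so $(Rel(U),*)$ generates $Var\{*\}$. Suppose this variety is not row 17. Substituting the identity element into its basis gives $x=x^2$, which excludes row 16. In the remaining rows and their duals it also gives $xy=yx$.

By idempotence, $G^\circ$ is equivalent to the single edge $(0,1)$. By commutativity, $G$ has this edge in both colours. Hence $xy=x\cap y$. ∎

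## Conclusion

The associative primitive positive operations whose formulas contain both arguments generate exactly 26 varieties of semigroups, all finitely based. By (G1), the variety of a given operation can be found by finitely many homomorphism tests. For example, clusters 19–21 of [8] give the dual of row 5, and clusters 22 and 23 give row 7. The results concern identities and inequalities. The problems of finding quasi-identities and axioms for the representable classes themselves are not treated here.
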